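# Exact Non-PSD Matrix Products Below the √d Barrier, with Applications to Optimization and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a sparse $n\times d$ matrix with $n\gg d$, and let $D$ be diagonal. If $D\succeq0$, sketching approximates $A^\top DA$ to relative error in nearly input-sparsity time. If $D$ has both signs, as in non-convex optimization, cancellations make a relative-error sketch as hard as the exact product. The known bound for that product is $\operatorname{nnz}(A)\,d^{1/2+\epsilon}+\operatorname{poly}(d)$, and the method behind it would not pass the exponent $1/2$ even if $\omega=2$. We give a deterministic algorithm with running time $O(\operatorname{nnz}(A)\,d^{1/2-c}+\operatorname{poly}(d))$, for an absolute constant $c>0$. It also speeds up vector-matrix-vector queries. The same construction shows that matrix rigidity has no direct sum theorem: for every $d\times d$ matrix $M$ and all $n\ge d$, changing $d^{0.99}$ entries per row of $I_n\otimes M$ lowers its rank to $nd^{1-\Omega(1)}$.

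## 1 Introduction

Large learning problems often come with a tall, sparse data matrix $A\in\mathbb R^{n\times d}$ that is needed only through a small matrix $H=A^\top DA$, where $D$ is diagonal. For $D\succeq0$, sketching approximates $H$ to constant relative error in time nearly linear in $\operatorname{nnz}(A)$, plus $\operatorname{poly}(d)$ [CW13].

Feng, Roosta and Woodruff [FRW21] studied what survives when $D$ has both signs. Their row sampling has error $\epsilon A^\top|D|A$. As they observe, this can be arbitrarily larger than $H$. An error of $\|H\|/2$ would avoid the problem, but achieving it is as hard as computing $H$ exactly, up to a logarithmic factor (Remark 2). So the cost of cancellation-free sketching is the cost of an exact sparse product.

**Finite-sum Optimization.** The Hessian of $F(x)=\sum_i f_i(a_i^\top x)$ is $A^\top DA$ with $D_{ii}=f_i''(a_i^\top x)$. For non-convex losses these weights have both signs. The Newton direction and the existence of negative curvature depend on what remains after the terms cancel.

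**Sparse Matrix Products.** Let $A,B$ be $n\times d$ with $m$ nonzero entries in total. A row with $s$ entries can be added to $A^\top B$ directly in time $O(s^2)$. It can instead be included in a tall dense product at amortized cost $d^{1+\epsilon}$ [LR83]. Choosing the cheaper option for each row [YZ05, KSV06] gives
$$O\big(m\,d^{1/2+\epsilon}+\operatorname{poly}(d)\big).\tag{1}$$
To our knowledge this is the best bound of its form; see [ABFK24] for the general sparse problem. At $s=\sqrt d$, the number of nonzero products and the size of the dense input are both about $nd$. Faster dense multiplication therefore cannot improve this method.

Alman and Vassilevska Williams [AV26] recently passed a similar barrier for thin products in which *one* of the three matrices is sparse. Here two are sparse, and treating either as dense already costs $nd$.

**Matrix Rigidity.** A matrix is rigid if it is not the sum of a sparse matrix and a low-rank matrix [Val77]. Halving the rank of a generic $d\times d$ matrix takes $\Omega(d^2)$ changes. Walsh–Hadamard matrices and Kronecker products of many small factors are not rigid [AW17, Alm21, Kiv21]. Those results do not cover copies of one large, arbitrary matrix.

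**Vector-matrix-vector queries.** Queries $u^\top Mv$ include cut and independent set queries in graphs [RWZ20]. For $M=A^\top B$, the sketch of [FRW21] has error $\epsilon\|u\|\|v\|\|M\|_F$ and takes $\tilde O(m+n/\epsilon^2)$ time to build. Handling short rows directly turns this into $\tilde O(m/\epsilon)$.

**Contributions.** We compute $A^\top B$ exactly and deterministically in time $O(m\,d^{1/2-c}+\operatorname{poly}(d))$, for an absolute constant $c>0$ (Theorem 1). The direct sum of $d$ copies of any $d\times d$ matrix is polynomially less rigid than a direct sum theorem would predict for generic matrices (Theorem 2). Batches of sparse vector-matrix-vector queries can be answered within the time of Theorem 1 (Theorem 3), and the sketching time above drops to $m\,\epsilon^{-1+2c}+\operatorname{poly}(1/\epsilon)$ (Theorem 4).

The constant $c$ is tiny and the additive polynomial has very large degree. We do not reach input-sparsity time.

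The proofs are self-contained, but several ingredients are borrowed.

- The one-site identity we use is of Schönhage's type [Sch81].
- Pruning a fast algorithm on sparse data is the idea of [AV26].
- Lemma 1 combines the weight concentration used in [AW17, Alm21] with trimmed Möbius inversion [BHKK10].
- Isolating random moves, and removing partial moves by counting weight, appears in work of Alman described in [Ye26, proof of Lemma 15.2].
- Repairing holes with shifted copies follows [DWZ23].

The new ingredient is the *window* of Lemma 2. It lets both factors stay sparse at once.

**Notation.** Entries lie in an arbitrary field $\mathbb F$. Time counts field operations and operations on indices. Sparse matrices are given row by row, with empty rows omitted. We write $\operatorname{nnz}$ for the number of listed entries; the product algorithms never test an entry for zero. The symbol $\tilde O$ hides logarithmic factors, which in the proofs are powers of $\log d$. Logarithms are base 2, and $H_2$ is the binary entropy.

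**Definition 1 (Words).** Let $N$ be a multiple of 3, and take $N$ *left sites* and $N$ *right sites*. A *word* assigns a letter in $\{0,1,2\}$ to each site. Let $\Omega$ be the set of words and $W=|\Omega|=9^N$.

The *profile* $z(x)\in\mathbb Z^2$ of a word, or of part of one, counts its zeros on left sites and on right sites. A word is *central* if $z(x)=(N/3,N/3)$. Given $0<\delta\le1/2$, a word is *rare* if a coordinate of $z(x)$ differs from $N/3$ by more than $\delta N$. Let $\mathcal R$ be the set of rare words.

Since $N/3$ is the mode of $\mathrm{Bin}(N,1/3)$, there are at least $W/(N+1)^2$ central words. Hoeffding's inequality gives
$$|\mathcal R|\le4e^{-2\delta^2N}W.\tag{2}$$

**Definition 2 (Transforms and cells).** Let
$$Z=\begin{pmatrix}1&0&0\\1&1&0\\1&0&1\end{pmatrix},\qquad Z^{-\top}=\begin{pmatrix}1&-1&-1\\0&1&0\\0&0&1\end{pmatrix},\qquad G=(Z^{-\top})^{\otimes N}\otimes Z^{\otimes N}.$$
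Thus $G$ acts on $\mathbb F^\Omega$ by $Z^{-\top}$ on left sites and by $Z$ on right sites, and $G^{-\top}$ does the opposite.

A *window* is a set $Q$ of sites. Its *cells* are the classes of words that agree outside $Q$. They partition $\Omega$ into sets of size $3^{|Q|}$.

**Definition 3 (Embedding).** A *$(P,d_1,d_2)$-embedding* with windows $Q_1,\dots,Q_\ell$ consists of the following data, with $t=O(N)$.

1. A partition of $[P]\times[d_1]$ into $t$ parts, and an injection of each part into $\Omega$. For $A\in\mathbb F^{P\times d_1}$, the vector $a^p\in\mathbb F^\Omega$ holds the entries of part $p$ at their images and is zero elsewhere.
2. The same for $[P]\times[d_2]$, with all images central. For $B\in\mathbb F^{P\times d_2}$ this gives vectors $b^q$.
3. For each entry of $A^\top B$, a fixed expression as an integer combination of products $(Ga^p)_x(G^{-\top}b^q)_y$, where $x$ and $y$ share a cell of some window.

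We also require
$$\frac{W}{512(N+1)^2}\le Pd_2\le W.\tag{3}$$

## 2 Computing Non-PSD Hessians for Non-Convex Optimization

We state four lemmas, give the algorithm, and then apply it to Hessians. The lemmas are proved in Appendix A.

### 2.1 Embedding a Product into Small Cells

Put $\Delta=2^{2(H_2(\delta)+\delta)N}$. A sparse vector on central words stays sparse under $G$, apart from its rare coordinates.

**Lemma 1.** *The submatrix of $G$ with non-rare rows and central columns has at most $\Delta$ nonzeros in each row and column. If $a$ is supported on central words, then $Ga$ can be computed in time $\operatorname{poly}(N)(\Delta\operatorname{nnz}(a)+|\mathcal R|)$. The same statements hold for $G^{-\top}$.*

The main lemma places both factors on central words, using cells much smaller than $d$.

**Lemma 2.** *For a sufficiently large integer $\mu$, let*
$$N=48\mu,\qquad w=9^{24\mu},\qquad d_\mu=\binom{24\mu}{9\mu}\binom{24\mu}{7\mu}2^{34\mu}.$$
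*In time $2^{O(\mu)}$ one can construct a $(P,d_\mu,d_\mu)$-embedding in which both the $a^p$ and the $b^q$ are supported on central words. Its cells have size $w$, and*
$$\ell\le(3/2)^\mu,\qquad 3^\mu w\le d_\mu\le4^\mu w\le2^{79\mu}.\tag{4}$$

**Remark 1.** Here is where the gain comes from. Pointwise products on $2g$ sites multiply the width of the product by $2^g$. However, they force the profiles of the two factors to differ by $g$, so the factors cannot both be central. Inside a window we compute all pairs, so there we can undo this difference. For a window of $2k$ sites, undoing it costs only $2^{O(g^2/k)}$. When $g/k$ is a small constant, the gain exceeds the cost.

The rare coordinates form a dense matrix with few columns. We handle them with the next lemma, which is in the spirit of [AV26] but adapted to tall matrices.

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is $\gamma>0$ such that the following holds. If $X\in\mathbb F^{n\times r}$, $Y\in\mathbb F^{n\times d}$ and $r\le d^{1-\epsilon}$, then $X^\top Y$ can be computed in time*
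$$O\big(\operatorname{nnz}(Y)\,d^{\epsilon}+nd^{1-\gamma}+\operatorname{poly}(d)\big).$$

Inside the cells we use the classical bound.

**Lemma 4.** *For every $\epsilon>0$, the product $A^\top B$ can be computed in time (1).*

### 2.2 The Algorithm

The ratios $d_{\mu+1}/d_\mu$ are bounded, so after padding with zero columns we may assume $d=d_\mu$ with $\mu$ large. Then $W=w^2$ lies between $d$ and $d^2$.

Fix $\delta=10^{-5}$ and $\epsilon=\delta^2/4$. Since $H_2(\delta)+\delta<2\cdot10^{-4}$, and by (2),
$$\Delta\le2^{\mu/50},\qquad|\mathcal R|\le W^{1-2\epsilon}.\tag{5}$$
Let $\gamma$ be given by Lemma 3 for this $\epsilon$, decreased if necessary so that $\gamma\le\epsilon$.

> **Algorithm 1: Exact Product of Two Tall Sparse Matrices**
>
> **Input:** $A,B\in\mathbb F^{n\times d}$.
>
> 1. For each row with $\operatorname{nnz}(a_i)+\operatorname{nnz}(b_i)\le d^{(1-\gamma)/2}$, add $a_ib_i^\top$ to the output and delete the row.
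> 2. Build the embedding of Lemma 2. Divide the remaining rows into batches of $P$, padding the last batch with zeros.
> 3. For all $p,q\in[t]$, form matrices $\hat A_p,\hat B_q$ whose rows are the vectors $Ga^p$ and $G^{-\top}b^q$ of the batches.
> 4. Write $\hat A_p=A_p'+A_p''$ and $\hat B_q=B_q'+B_q''$, where the second terms hold the rare columns.
> 5. Compute $A_p''^{\top}\hat B_q$ and $A_p'^{\top}B_q''$ in full, using Lemma 3.
> 6. For every cell $C$ of every window, compute the $C\times C$ block of $A_p'^{\top}B_q'$, using Lemma 4.
> 7. Add these to obtain the $C\times C$ blocks of $\hat A_p^\top\hat B_q$. Apply the combinations in Definition 3 and add the result to the output.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $A,B\in\mathbb F^{n\times d}$ with $m=\operatorname{nnz}(A)+\operatorname{nnz}(B)$, Algorithm 1 computes $A^\top B$ exactly and deterministically in time*
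$$O\big(m\,d^{1/2-c}+\operatorname{poly}(d)\big).$$

*Proof.* The $(x,y)$ entry of $\hat A_p^\top\hat B_q$ is the sum over batches of $(Ga^p)_x(G^{-\top}b^q)_y$. Every batch uses the same combinations, so step 7 gives the contribution of all rows left after step 1. This proves correctness.

We now bound the time, leaving out additive $\operatorname{poly}(d)$ terms. These cover building the embedding and step 7. There are only $O(\log^2d)$ pairs $(p,q)$.

*Light rows.* Step 1 costs $O(m\,d^{(1-\gamma)/2})$ and leaves $n_1\le m\,d^{-(1-\gamma)/2}$ rows. By (3), the number $n_2=\lceil n_1/P\rceil$ of batches satisfies $n_2W\le\tilde O(n_1d)+W$. Since $W\ge d$,
$$n_2W^{1-\gamma}\le\tilde O(n_1d^{1-\gamma})+W\le\tilde O\big(m\,d^{(1-\gamma)/2}\big)+W.\tag{6}$$

*Transforms.* By Lemma 1, we have $\operatorname{nnz}(A_p')+\operatorname{nnz}(B_q')\le\Delta m$. Steps 3 and 4 cost $\tilde O(\Delta m+n_2|\mathcal R|)$.

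*Rare columns.* In each product of step 5, one factor has at most $|\mathcal R|\le W^{1-2\epsilon}$ nonzero columns. The other has $W$ columns and at most $\Delta m+n_2W^{1-2\epsilon}$ entries. Lemma 3, applied to the product or its transpose, gives time
$$O\big(\Delta m\,W^\epsilon+n_2W^{1-\epsilon}+n_2W^{1-\gamma}\big).$$
We have $\Delta W^\epsilon\le d^{0.01}$ and $\gamma\le\epsilon$. By (6), this step and the transforms cost $\tilde O(m\,d^{(1-\gamma)/2})$.

*Cells.* The cells of one window partition the columns. So the subproblems of step 6 have width $w$ and, for each $(p,q)$, at most $\ell\Delta m$ entries in total. There are $\operatorname{poly}(d)$ subproblems. Lemma 4 solves all of them in time $O(\ell\Delta m\,w^{0.501})$. By (4) and (5),
$$\ell\sqrt w\le(\sqrt3/2)^\mu\sqrt d\le2^{-0.2\mu}\sqrt d,\qquad\Delta w^{0.001}\le2^{0.1\mu}.$$
Hence $\ell\Delta w^{0.501}\le2^{-0.1\mu}\sqrt d\le d^{1/2-1/790}$.

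*Running time.* The total is $\tilde O(m\,d^{(1-\gamma)/2})+\operatorname{poly}(d)$. Take $c=\gamma/3$. ∎

### 2.3 Application to Optimization Algorithms

**Corollary 1.** *For every real or complex diagonal $D$, the matrix $A^\top DA$ can be computed exactly in time $O(\operatorname{nnz}(A)\,d^{1/2-c}+\operatorname{poly}(d))$.*

*For real $F(x)=\sum_if_i(a_i^\top x)$, given the scalar derivatives at $x$, the same time suffices to solve the Newton system. It also suffices to decide whether $\nabla^2F(x)\succeq0$, and to find a direction of negative curvature if there is one.*

*Proof.* Apply Theorem 1 to $DA$ and $A$. Then use symmetric Gaussian elimination on the $d\times d$ result. ∎

The bound does not depend on the condition number or on the amount of cancellation.

**Remark 2.** Suppose a procedure always returns a symmetric $\tilde H$ with $\|\tilde H-H\|\le\|H\|/2$. Write $\tilde H$ as a signed sum of $d$ rank-one matrices, append these to the input with opposite signs, and call the procedure again. After $j$ calls, the sum of the answers has error at most $2^{-j}\|H\|$. For integer inputs of polynomial size, $O(\log(nd))$ calls followed by rounding give $H$ exactly. This is why we study the exact product.

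## 3 Non-Rigidity of Direct Sums

Halving the rank of a generic $M$ takes $\Omega(d)$ changes per row on average. One might expect the same of the block diagonal matrix $I_n\otimes M$. Lemma 2 shows otherwise.

**Theorem 2.** *There is an absolute constant $c'>0$ such that, for all sufficiently large $d$, all $n\ge d$ and all $M\in\mathbb F^{d\times d}$,*
$$I_n\otimes M=S+L,$$
*where $S$ has at most $d^{0.99}$ nonzeros in each row and column, and $\operatorname{rank}L\le nd^{1-c'}$.*

*Proof.* Pad $M$ with zeros to size $d_\mu=O(d)$, and take $\delta=10^{-5}$. In the embedding of Lemma 2, let $E_1$ and $E_2$ be the matrices of the maps $A\mapsto(Ga^p)_{p\le t}$ and $B\mapsto(G^{-\top}b^q)_{q\le t}$.

The bilinear form $\sum_{i,j}M_{ij}(A^\top B)_{ij}$ has matrix $I_P\otimes M$. By Definition 3,
$$I_P\otimes M=E_1^\top\Gamma E_2,$$
where $\Gamma$ has at most $t\ell w$ nonzeros in each row and column.

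Let $E_1',E_2'$ be obtained by setting the rows indexed by $[t]\times\mathcal R$ to zero, and put $S_0=E_1'^\top\Gamma E_2'$. Then $I_P\otimes M-S_0$ has rank at most $2t|\mathcal R|$. By Lemma 1, each $E_i'$ has at most $\Delta$ nonzeros per row and column. So by (4) and (5), the number of nonzeros in any row or column of $S_0$ is at most
$$t\ell w\Delta^2\le t\,2^{-0.96\mu}d_\mu\le t\,d_\mu^{0.988}\le d^{0.99}.$$

By (3) and (4), $P\le w^2/d_\mu\le9^{-\mu}d_\mu\le n$. Take $\lceil n/P\rceil\le2n/P$ copies of this decomposition and delete all padding. By (2) and (3), the low-rank part has rank at most
$$\frac{4nt|\mathcal R|}{P}\le nd\cdot\operatorname{poly}(N)\,e^{-2\delta^2N}\le nd^{1-c'},$$
because $N=\Theta(\log d)$. ∎

**Remark 3.** For any two $d\times d$ matrices, $M\otimes M'=(M\otimes I_d)(I_d\otimes M')$. Multiplying the two decompositions shows that $d^{1.98}$ changes per row reduce the rank of $M\otimes M'$ to $2d^{2-c'}$. So even a Kronecker product of two arbitrary factors of equal size is polynomially far from maximal rigidity.

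## 4 Vector-Matrix-Vector Queries

We first consider an explicit $M$ and many sparse queries.

**Theorem 3.** *Given $M\in\mathbb F^{d\times d}$ and nonzero vectors $a_1,b_1,\dots,a_n,b_n$ with $m$ entries in total, all values $a_i^\top Mb_i$ can be computed exactly in time $O(m\,d^{1/2-c}+\operatorname{poly}(d))$.*

*Proof.* Algorithm 1 and its subroutines are bilinear, and their control flow depends only on the positions of the entries. Run the algorithm on $DA$ and $B$, treating $D=\operatorname{diag}(\xi_1,\dots,\xi_n)$ as unknown, and record its operations.

The linear forms in $B$ are known numbers. The record is therefore a linear circuit, of size bounded by the running time, for the map $\xi\mapsto\sum_i\xi_ia_ib_i^\top$. Reversing every wire gives a circuit for the transposed map $M\mapsto(a_i^\top Mb_i)_i$. Evaluate it at $M$. ∎

For example, take a large polynomial number of cut or independent set queries, on sets of size $\sqrt d$ in a $d$-vertex graph. Each costs $O(d^{1-c})$ amortized time, although it concerns about $d$ vertex pairs. Taking $M=(A^\top A)^\dagger$ gives all leverage scores of a real matrix $A$, exactly and deterministically.

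In the setting of [FRW21], the matrix $M=A^\top B$ must be sketched before the query arrives.

**Theorem 4.** *Let $A,B\in\mathbb C^{n\times d}$ have $m$ entries in total, let $M=A^\top B$, and let $0<\epsilon<1$. In time $O(m\,\epsilon^{-1+2c}+\operatorname{poly}(1/\epsilon))$ one can build a sketch of size $\operatorname{poly}(1/\epsilon)$ with the following guarantee. For any fixed $u,v$, with probability at least $0.99$, it estimates $u^\top Mv$ within $\epsilon\|u\|\|v\|\|M\|_F$.*

*Proof.* Let $S_1,S_2$ be independent CountSketch matrices [CCF02] with $k=\lceil800/\epsilon^2\rceil$ rows, given by 4-wise independent hash functions. Use Theorem 1 to compute $S_1MS_2^\top=(AS_1^\top)^\top(BS_2^\top)$. Both factors have $k$ columns, and together they have at most $m$ entries. Answer a query with $u^\top T_1MT_2v$, where $T_i=S_i^\top S_i$.

We have $\mathbb ET_i=I$ and
$$\mathbb E|x^\top(T_i-I)y|^2=\frac1k\sum_{j<l}|x_jy_l+x_ly_j|^2\le\frac2k\|x\|^2\|y\|^2.$$
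Applying this to each row of $M$ gives $\mathbb E\|MT_2v\|^2\le3\|M\|_F^2\|v\|^2$.

The error is the sum of the uncorrelated terms $u^\top(T_1-I)MT_2v$ and $u^\top M(T_2-I)v$. Its second moment is at most $(8/k)\|u\|^2\|v\|^2\|M\|_F^2$. Chebyshev's inequality finishes the proof. ∎

## 5 Conclusion

With arbitrary cancellations, sketching $A^\top DA$ to relative error amounts to computing it. The overhead per nonzero entry can be made polynomially smaller than $\sqrt d$, through a construction that also makes direct sums of arbitrary matrices less rigid. The best exponent remains open, and we do not know whether it can be arbitrarily close to zero. We also do not know whether $0.99$ in Theorem 2 can be replaced by every positive constant.

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 1

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis at a site. The matrix $Z$ sends $\mathbf e_0$ to $\mathbf e_0+\mathbf e_1+\mathbf e_2$ and fixes $\mathbf e_1,\mathbf e_2$. The matrix $Z^{-\top}$ fixes $\mathbf e_0$ and sends $\mathbf e_j$ to $\mathbf e_j-\mathbf e_0$ for $j=1,2$. So on each side, left or right, all changes of letter move the number of zeros in the same direction.

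Apply the $2N$ factors of $G$ one at a time, and suppose a word $y$ is reached from a central word $x$. On each side, the number of sites where $x$ and $y$ differ equals the distance of the zero count of $y$ from $N/3$. If $y$ is not rare, this is at most $\delta N$. Given either word, the number of choices for the other is at most
$$\Big(\sum_{j\le\delta N}\binom Nj2^j\Big)^2\le\Delta.$$

This proves the first claim. It also shows that every intermediate vector has at most $\Delta\operatorname{nnz}(a)+|\mathcal R|$ entries. Storing these vectors as sorted lists gives the time bound. The argument for $G^{-\top}$ is the same. ∎

### A.2 A General Embedding

Fix integers $k,g_1,g_2\ge0$ and profiles $\zeta_0,\zeta_1,\zeta_2$ such that
$$\zeta_2+\zeta_0+(g_1,0)=(N/3,N/3).$$
Let $\mathcal Y$ be the set of central words, and let $\mathcal X$ be the set of words of profile $\zeta_1+\zeta_0+(0,g_2)$.

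A *layout* is a partition $(Q,I,J,E)$ of the sites in which:

- $Q$ has $k$ left sites and $k$ right sites;
- $I$ consists of $g_1$ left sites;
- $J$ consists of $g_2$ right sites.

Write words in the order $(Q,I,J,E)$. Let $u,v$ be words on $Q$ of profiles $\zeta_1,\zeta_2$. Let $\alpha\in\{1,2\}^I$ and $\beta\in\{1,2\}^J$, and let $e$ be a word on $E$ of profile $\zeta_0$. We assume such words exist. The layout *uses* the words
$$(u,\alpha,0,e)\in\mathcal X,\qquad(v,0,\beta,e)\in\mathcal Y.\tag{7}$$
Let $d_1$ count the pairs $(u,\alpha)$, let $d_2$ count the pairs $(v,\beta)$, and let $n_0$ count the words $e$.

**Lemma 5.** *Fix a layout and $u,\alpha,v,\beta$. For $a$ supported on $\mathcal X$ and $b$ supported on $\mathcal Y$, the sum*
$$\sum_{e:\,z(e)=\zeta_0}a_{(u,\alpha,0,e)}\,b_{(v,0,\beta,e)}\tag{8}$$
*is a fixed integer combination of products $(Ga)_x(G^{-\top}b)_y$, with $x,y$ in a common cell of $Q$.*

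*Proof.* Let $\Phi$ be the Kronecker product of the following matrices, one for each site $s$:
$$\Phi_s=\begin{cases}\mathbf e_{u_s}\mathbf e_{v_s}^\top&s\in Q,\\ \mathbf e_{\alpha_s}(\mathbf e_0+\mathbf e_{\alpha_s})^\top&s\in I,\\ (\mathbf e_0+\mathbf e_{\beta_s})\mathbf e_{\beta_s}^\top&s\in J,\\ I_3&s\in E.\end{cases}$$
Then $a^\top\Phi b=(Ga)^\top(G^{-\top}\Phi G^\top)(G^{-\top}b)$. The middle matrix has integer entries. Its factor is $Z\Phi_sZ^{-1}$ on a left site and $Z^{-\top}\Phi_sZ^\top$ on a right site.

For $j\in\{1,2\}$ we have $Z\mathbf e_j=\mathbf e_j$ and $(\mathbf e_0+\mathbf e_j)^\top=\mathbf e_j^\top Z$. So the factor is $\mathbf e_{\alpha_s}\mathbf e_{\alpha_s}^\top$ on $I$. Transposing, it is $\mathbf e_{\beta_s}\mathbf e_{\beta_s}^\top$ on $J$. On $E$ it is the identity. Every factor outside $Q$ is diagonal, so $a^\top\Phi b$ is a combination of the required kind.

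It remains to show that $a^\top\Phi b$ equals (8). The nonzero entries of $\Phi$ equal 1, and they occur at
$$x=(u,\alpha,x_J,e),\qquad y=(v,y_I,\beta,e).$$
Here $e$ is arbitrary, $x_s\in\{0,\beta_s\}$ on $J$, and $y_s\in\{0,\alpha_s\}$ on $I$.

Suppose $x\in\mathcal X$ and $y\in\mathcal Y$. The set $J$ has no left sites, so counting the left zeros of $x$ shows that $z(e)$ and $\zeta_0$ have the same first coordinate. Counting the right zeros of $y$ does the same for the second coordinate. Hence $z(e)=\zeta_0$. The two remaining zero counts force $y_I=0$ and $x_J=0$. Exactly the terms of (8) survive. ∎

Permutations within the left sites and within the right sites act transitively on $\mathcal X$ and on $\mathcal Y$. So, for a uniformly random window $Q$ with $k$ sites on each side, the probabilities below do not depend on $x\in\mathcal X$ or $y\in\mathcal Y$.

**Lemma 6.** *Suppose that*
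$$\Pr_Q[z(x_Q)=\zeta_1]=\Pr_Q[z(y_Q)=\zeta_2]=\pi\qquad\text{and}\qquad\frac{d_1}{|\mathcal X|}\le\frac{d_2}{|\mathcal Y|}.$$
*Then a $(P,d_1,d_2)$-embedding can be constructed deterministically in time $2^{O(N)}$. It has at most $1/\pi$ windows of $2k$ sites each, and every $a^p$ is supported on $\mathcal X$.*

*Proof.* We draw layouts that rarely collide, and then repair the collisions by shifting columns.

*Choosing layouts.* Define $\pi'$ by $\pi\pi'=n_0d_2/|\mathcal Y|$. This product is the probability that a uniformly random layout uses a given $y\in\mathcal Y$. The pairs $(y,Q)$ with $z(y_Q)=\zeta_2$ form one orbit. So, conditional on $Q$, the probability is $\pi'$ when $z(y_Q)=\zeta_2$, and zero otherwise. By the hypotheses, the same statement holds for $x\in\mathcal X$ and $\zeta_1$, with a probability of at most $\pi'$.

Put $\ell=\lceil1/(16\pi)\rceil$ and $\ell'=\lceil1/(16\pi')\rceil$. Both $\ell\pi$ and $\ell'\pi'$ lie in $[1/16,1]$. Draw $\ell$ independent windows, and complete each to a layout $\ell'$ times independently.

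A *slot* is one of these $\ell\ell'$ layouts together with a choice of $e$. The number of slots is
$$\ell\ell'n_0\in\Big[\frac{|\mathcal Y|}{256d_2},\frac{|\mathcal Y|}{d_2}\Big].\tag{9}$$
Reading sites in increasing order, number the words $e$, the pairs $(u,\alpha)$ by $i\in\mathbb Z_{d_1}$, and the pairs $(v,\beta)$ by $j\in\mathbb Z_{d_2}$. For a slot $s$, write $x(s,i)$ and $y(s,j)$ for the words in (7).

*Collisions.* Call $x(s,i)$ *private* if it differs from $x(s',i')$ for every other pair $(s',i')$. Define private words $y(s,j)$ in the same way. There are no collisions within one layout. Conditional on the layout of $s$, the expected number of other layouts using $x(s,i)$ is at most
$$(\ell'-1)\pi'+(\ell-1)\pi\cdot\ell'\pi'\le\frac18.$$
The same holds for $y(s,j)$.

Let $X_s$ be the average over $i$ of the number of collisions of $x(s,i)$, and define $Y_s$ likewise. Fix layouts for which the average of $X_s+Y_s$ over slots is at most $1/4$. This average is a sum of $2^{O(N)}$ terms, each depending on two layouts, and there are $2^{O(N)}$ possible layouts. So the method of conditional expectations finds such a choice in time $2^{O(N)}$.

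Keep the slots with $X_s+Y_s\le1/2$, and number them by $[P]$. At least half of the slots are kept, so (9) gives (3). In each kept slot, at least half of the $x$-words and at least half of the $y$-words are private.

*Shifts.* For a kept slot $s$ and any $i$, a random shift $\sigma\in\mathbb Z_{d_1}$ makes $x(s,i+\sigma)$ private with probability at least $1/2$. Repeatedly choose a shift that works for at least half of the remaining pairs $(s,i)$. After $t=O(N)$ shifts $\sigma_1,\dots,\sigma_t$, every pair is covered.

Put $(s,i)$ in the part $\mathcal S_p$ of the first shift that works for it, and map it to $x(s,i+\sigma_p)$. This map is injective on $\mathcal S_p$ because its images are private. Construct shifts $\sigma'_q$ and parts $\mathcal S'_q$ for the $y$-words in the same way, allowing empty parts.

By privacy, $a^p_{x(s,i+\sigma_p)}$ equals $A_{si}$ if $s$ is kept and $(s,i)\in\mathcal S_p$. It is zero in every other case. The same holds for $b^q$. Hence
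$$(A^\top B)_{ij}=\sum_{p,q}\ \sum_{\text{all slots }s}a^p_{x(s,i+\sigma_p)}\,b^q_{y(s,j+\sigma'_q)}.$$
The slots of one layout contribute a sum of the form (8), so Lemma 5 supplies the required combinations. Their coefficients can be listed in time $2^{O(N)}$. ∎

### A.3 Proof of Lemma 2

Take $N=48\mu$, $k=24\mu$, $g_1=g_2=2\mu$, and
$$\zeta_0=(7\mu,7\mu),\qquad\zeta_1=(9\mu,7\mu),\qquad\zeta_2=(7\mu,9\mu).$$
Both $\mathcal X$ and $\mathcal Y$ have profile $(16\mu,16\mu)$, so both are the set of central words. The cells have size $9^k=w$.

The number of words on $Q$ of profile $\zeta_1$, and also of profile $\zeta_2$, is
$$U=\binom{24\mu}{9\mu}\binom{24\mu}{7\mu}2^{32\mu}.$$
Thus $d_1=d_2=4^\mu U=d_\mu$.

The complement of $Q$ also has $24\mu$ sites on each side. A central word has profile $\zeta_1$ on $Q$ exactly when it has profile $\zeta_2$ on the complement, and vice versa. By symmetry, both probabilities in Lemma 6 equal
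$$\pi=U^2/|\mathcal Y|\ge\theta^2,\qquad\text{where }\theta=U/w\le1.$$
Lemma 6 therefore applies. It gives $\ell\le\theta^{-2}$ and $d_\mu=4^\mu\theta w$.

To estimate $\theta$, put $h=8\mu$. We have $\binom{3h}{h}2^{2h}\ge3^{3h}/(3h+1)$, and
$$\frac{\binom{3h}{h+\mu}\binom{3h}{h-\mu}}{\binom{3h}{h}^2}=\prod_{j=1}^\mu\frac{h-\mu+j}{h+j}\cdot\frac{2h-\mu+j}{2h+j}\ge\Big(\frac78\cdot\frac{15}{16}\Big)^\mu.$$
So $\theta\ge(105/128)^\mu/(24\mu+1)^2$. Now $(128/105)^2<3/2$, $4\cdot105/128>3$ and $4\cdot9^{24}<2^{79}$. These inequalities give (4) for large $\mu$. ∎

### A.4 Proof of Lemma 3

Assume $d$ is large in terms of $\epsilon$. Put
$$g_1=\lceil(1-\epsilon)\log d\rceil,\qquad g_2=\lceil(1-\epsilon/2)\log d\rceil,\qquad h=\lambda g_2,\qquad N=3h,$$
where $\lambda$ is a large integer depending only on $\epsilon$. Note that $g_2-g_1\ge\epsilon g_2/4$.

*The embedding.* In Section A.2, take $k=0$, $\zeta_1=\zeta_2=(0,0)$ and $\zeta_0=(h-g_1,h)$. Then $\pi=1$, $d_1=2^{g_1}\ge r$ and $d_2=2^{g_2}$. The words of $\mathcal X$ have profile $(h-g_1,h+g_2)$.

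Let $\nu(z)=\binom{3h}{z}2^{3h-z}$. For $0\le j<g_2$, the ratios
$$\frac{\nu(h+j+1)}{\nu(h+j)}=\frac{2h-j}{2(h+j+1)},\qquad\frac{\nu(h-j-1)}{\nu(h-j)}=\frac{2(h-j)}{2h+j+1}$$
are both at least $1-2/\lambda$. For large $\lambda$ it follows that
$$\frac{|\mathcal X|}{|\mathcal Y|}\ge(1-2/\lambda)^{2g_2}\ge2^{-\epsilon g_2/4}\ge\frac{d_1}{d_2}.$$
Lemma 6 gives an embedding whose only window is empty. It therefore uses only the pointwise products $(Ga^p)_x(G^{-\top}b^q)_x$.

*The algorithm.* Since $N=\Theta_\epsilon(\log d)$, we can choose $\delta=\delta(\epsilon)>0$ with $\Delta\le d^{\epsilon/2}$. Pad $X$ to $d_1$ columns. Split the columns of $Y$ into $O(d/d_2)$ tiles of width $d_2$, and split the rows into batches of $P$.

For each batch, transform the vectors $a^p$ coming from $X$ in full, one site at a time. This takes $\tilde O(W)$ time and is shared by all tiles. For each tile, transform the vectors $b^q$ using Lemma 1. Multiply each listed entry of $G^{-\top}b^q$ by the corresponding entry of each $Ga^p$, and add the result to a table indexed by the tile, $p$, $q$ and the word. After the last batch, apply the combinations of Definition 3 to this table.

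*Running time.* By (3), $W/P=\tilde O(d_2)$. Using (2), and omitting $\operatorname{poly}(d)$, the cost is
$$\tilde O\Big(\Delta\operatorname{nnz}(Y)+\frac nP\Big(W+\frac d{d_2}|\mathcal R|\Big)\Big)=\tilde O\big(d^{\epsilon/2}\operatorname{nnz}(Y)+nd^{1-\epsilon/2}+nd\,e^{-2\delta^2N}\big).$$
Since $e^{-2\delta^2N}=d^{-\Omega_\epsilon(1)}$, this has the claimed form. ∎

### A.5 Proof of Lemma 4

Multiply the rows with $\operatorname{nnz}(a_i)+\operatorname{nnz}(b_i)\le\sqrt d$ directly, in time $O(m\sqrt d)$. At most $m/\sqrt d$ rows remain.

Pad $B$ to $d'=\lceil d^{1+\epsilon}\rceil$ columns and put $\epsilon'=\epsilon/(1+\epsilon)$. Then $d\le d'^{\,1-\epsilon'}$, so Lemma 3 applies to the remaining rows. It takes time
$$O\big(m\,d^\epsilon+(m/\sqrt d)\,d^{1+\epsilon}+\operatorname{poly}(d)\big),$$
which is within (1). ∎
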